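# Squared Dependence Is a Nearly Optimal Surrogate for Minimum-Redundancy Feature Selection

Claude

*Autonomous unpublished manuscript*

***Abstract*— Many feature selection methods, including FSMRank for learning to rank, penalize a quadratic form in the pairwise similarities of the features. We determine how well the resulting nonnegative objectives can be minimized in the worst case. Consider $d$ features with $q$ equally frequent levels, and a similarity that grows between linearly and quadratically in the deviation from independence. Replacing it by a multiple of the $\chi^2$ dependence gives a convex problem and loses an explicit factor $O(\Gamma)$. When $q\le\sqrt d$ is a power of two, we prove that: 1) every convex penalty loses a factor $\Omega(\Gamma)$, and 2) no polynomial-time algorithm achieves the factor $\Gamma/d^{\epsilon}$ unless P = NP. For absolute Pearson correlation, $\Gamma=\sqrt d$. In particular, the FSMRank objective, which was proposed as convex, can be approximated within $\sqrt d$ and is NP-hard to approximate within $d^{1/2-\epsilon}$. For mutual information, $\Gamma=\Theta(q/\log q)$. This is optimal up to a power of $\log q$ for every sufficiently large fixed power of two $q$, unless NP ⊆ BPP.**

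***Index Terms*— Convex surrogate, feature selection, hardness of approximation, learning to rank, mutual information, redundancy.**

## I. Introduction

REDUNDANCY is the main reason why the best features, judged one at a time, do not form the best feature set. A standard remedy is to reward the importance of each selected feature and to penalize the similarity of each selected pair. This principle underlies correlation-based feature selection [2], the minimum-redundancy maximum-relevance criterion (mRMR) [3], the method of Geng *et al.* for ranking [4], and quadratic programming feature selection (QPFS) [5].

Applied directly, the principle leads to 0–1 optimization. Lai *et al.* [1] proposed FSMRank in order to avoid this. Their method adds the similarity penalty to a ranking loss and a weighted $\ell_1$ norm, and minimizes the sum by an accelerated gradient method. The aim was a single convex problem into which many similarity measures could be inserted.

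Convexity requires a condition on the similarity matrix. Neither the absolute Pearson correlation used in [1] nor mutual information always gives a positive semidefinite matrix [6], [7]. This fact leaves the main questions open. The objective might still be close to a convex one, or it might be easy to minimize by other means.

In this paper, we answer both questions. The factors below refer to nonnegative objectives that include the diagonal of the similarity matrix.

1) For similarities between linear and quadratic growth, on features with $q$ equally frequent levels, one convex surrogate approximates the objective within $2\Gamma$, where $\Gamma$ has a closed form. For powers of two $q\le\sqrt d$, this is optimal up to a constant among convex penalties. Unless P = NP, it is optimal up to $d^\epsilon$ among all polynomial-time algorithms.
2) For FSMRank, with its own loss, importance and similarity, the threshold is $d^{1/2}$. It is NP-hard to tell whether the optimum is almost zero or almost equal to the value of the empty model.
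3) For a large fixed power of two $q$, we prove a lower bound for every dependence measure that obeys three basic axioms, assuming NP ⊄ BPP. For mutual information it matches the surrogate up to a power of $\log q$.
4) Among the powers $|\rho|^p$ of the correlation with $p\ge1$, even integers give convex problems. Every other power is NP-hard to approximate within some polynomial factor, when linear constraints are allowed.

Section II reviews earlier work. Section III gives the formulation, the algorithm and the theorems. Section IV compares common similarity measures, and Section V concludes. The proofs are in the appendices.

## II. Related Work

### A. Redundancy Penalties

Takada *et al.* [6] studied a Lasso with a correlation-weighted product penalty, and noted that it need not be convex. Jakobsen [7] showed that a mutual information matrix can have a negative eigenvalue. Spectral [8] and semidefinite [9] relaxations have been proposed for related criteria, and Naylor *et al.* [10] studied a penalized continuous form of mRMR.

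Squared dependence measures are known to give convex problems. Examples are the squared correlations of the uncorrelated Lasso [11] and the kernel criterion of the HSIC Lasso [12]. Our surrogate is of this kind, and we do not claim it as new. Our contribution is its guarantee for the original objectives, together with the matching lower bounds. We know of no earlier matching bounds for these criteria.

### B. Hardness of Quadratic Optimization

Motzkin and Straus [13] expressed the independence number of a graph as a quadratic program on the simplex. By the theorem of Håstad [14] and Zuckerman [15], such programs are NP-hard to approximate within $d^{1-\epsilon}$ for arbitrary nonnegative matrices. That bound does not transfer to feature selection, because similarity matrices of data are constrained. Theorem 1 gives a much smaller factor for correlations.

Our reductions therefore have to construct the data. They use bent functions [16], the conflict graph of Feige *et al.* [17], the degree reduction of Trevisan [18], a theorem of Chan [19], and Schoenberg's description of positive definite functions on spheres [20]. Our rounding step is the pipage method of Ageev and Sviridenko [21].

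## III. Our Method

### A. Optimization Formulation

The training set has $N$ documents and $d$ nonconstant features $X_1,\dots,X_d$. Probabilities involving features refer to a uniformly chosen training document. Let $A$ be a symmetric $d\times d$ similarity matrix with nonnegative entries, and let $|w|$ be the entrywise absolute value of $w$. The *joint problem* is

$$\min_{w\in\mathbb R^d}\ \Psi(w)+\frac{\lambda_1}{2}|w|^TA|w|, \tag{1}$$

where $\lambda_1>0$ and $\Psi$ is a convex function with values in $[0,\infty]$.

FSMRank takes $A_{ij}=|\rho_{ij}|$, where $\rho_{ij}$ is the Pearson correlation, and

$$\Psi(w)=\frac1{|\mathcal P|}\sum_{(o,\omega)\in\mathcal P}\big(1-\langle w,X(o)-X(\omega)\rangle\big)_+^2+\lambda_2\sum_i\frac{|w_i|}{s_i}. \tag{2}$$

Here $\mathcal P$ contains the pairs of documents within a query in which $o$ is more relevant than $\omega$, and $s_i$ is the absolute correlation of $X_i$ with the labels.

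This is the problem that the algorithm of [1] addresses. In [1, eq. (2)], the model is written as $w^+-w^-$ with $w^\pm\ge0$, and the quadratic term equals $(w^++w^-)^TA(w^++w^-)$. Minimizing over the splitting gives (1). The signed term $w^TAw$ in [1, eq. (1)] is in general a different function.

The *simplex problem* is the following special case of (1):

$$\min\{x^TAx:\ x\ge0,\ \|x\|_1=1\}. \tag{3}$$

It is QPFS with equal importance scores. The *subset problem*, with costs $r_i\ge0$, is

$$\min_{|S|=k}\ \sum_{i\in S}r_i+\sum_{i,j\in S}A_{ij}. \tag{4}$$

With $r_i=k(\max_js_j-s_i)$, it has the same solutions as the mRMR criterion with importance scores $s_i$.

### B. Similarity Measures

We first quantify the failure of convexity in FSMRank.

*Proposition 1:* The smallest eigenvalue of $(|\rho_{ij}|)$ is at least $-d/8$. This value is attained whenever 8 divides $d$.

Next we define the class of similarities. A function $f:[0,\infty)\to[0,\infty)$ is *admissible* if $f(0)=0$, $f(1)>0$, $f(t)/t$ is nondecreasing, and

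$$g(t)=f(t)/t^2$$

is nonincreasing. A *$q$-level feature* takes each of $q\ge2$ values on exactly $N/q$ documents, as after equal-frequency binning. For such features, put

$$\Delta_{ij}(y,y')=q^2\Pr(X_i=y,X_j=y')-1,$$

$$A_{ij}=\frac1{q^2}\sum_{y,y'}f(|\Delta_{ij}(y,y')|),\qquad K_{ij}=\frac1{q^2}\sum_{y,y'}\Delta_{ij}(y,y')^2. \tag{5}$$

Thus $K_{ij}$ is the $\chi^2$ dependence. For $q=2$, we have $A_{ij}=f(|\rho_{ij}|)$ and $K_{ij}=\rho_{ij}^2$. We use these two formulas for arbitrary real features as well, and set $q=2$ in that case.

The quantity that governs our results is

$$\Gamma(d,q)=\frac{g\big(\sqrt{(q-1)/d}\big)}{g(q-1)}\ \ge 1. \tag{6}$$

### C. Algorithm

Algorithm 1 replaces $A$ by a multiple of $K$. We treat $g(q-1)$ as a given rational number. Rounding it changes the guarantees by an arbitrarily small factor.

> **Algorithm 1** Selection With Squared Dependence
>
> Compute $B=g(q-1)K$.
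>
> **Joint problem:** return a minimizer of (1) with $B$ in place of $A$.
>
> **Subset problem:**
> 1. Minimize $r^Tx+x^TBx+\sum_iB_{ii}x_i$ over $x\in[0,1]^d$ with $\sum_ix_i=k$.
> 2. Let $H(x)=r^Tx+\sum_{i\ne j}B_{ij}x_ix_j+\sum_iB_{ii}x_i$.
> 3. While two coordinates are fractional, shift weight between them, without increasing $H$, until one is integral.
> 4. Return the support of $x$.

*Theorem 1:* Let $f$ be admissible, and let the features be $q$-level or real, as in Section III-B. Every $x\ge0$ with at most $k$ nonzero entries satisfies

$$x^TBx\le x^TAx\le2\Gamma(k,q)\,x^TBx. \tag{7}$$

Let OPT denote the optimum of the original problem.

1) The surrogate joint problem is convex. Any solution of it with additive error $\eta$ has original objective at most $2\Gamma(d,q)(\mathrm{OPT}+\eta)$.
2) For $A_{ij}=|\rho_{ij}|$, the factor $2\Gamma(d,q)$ can be replaced by $\sqrt{\min(d,N)}$.
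3) Algorithm 1 approximates (4) within $4\Gamma(k,q)$ in polynomial time.

Appendix I proves Proposition 1 and Theorem 1. For FSMRank, the algorithm simply squares each entry of the similarity matrix. The accelerated method of [1] then applies to the surrogate, and gives $\eta=O(1/T^2)$ after $T$ iterations.

### D. Theoretical Analysis

Our main results show that little can be gained over Algorithm 1. The first concerns all convex penalties, whether or not they can be computed.

*Theorem 2:* Let $f$ be admissible, and let $q$ be a power of two with $2\le q\le\sqrt d$. There are $d$ $q$-level features with the following property. If a convex function $\Omega$ satisfies

$$\Omega(x)\le x^TAx\le C\,\Omega(x)$$

on the simplex, then $C\ge\Gamma(d,q)/432$.

The second concerns all efficient algorithms, whether or not they use convexity.

*Theorem 3:* Fix an admissible $f$ and $\epsilon>0$. Let $q=q(d)$ be a power of two, computable in time polynomial in $d$, with $2\le q\le\sqrt d$ for $d\ge4$. Unless P = NP, no polynomial-time algorithm approximates (3) on $q$-level features within

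$$\Gamma(d,q)/d^{\epsilon}.$$

The same holds for (4) with $r=0$ and $k$ part of the input.

Both proofs are in Appendix II. They rest on two large families of features. Each family is pairwise independent, while every feature of one family depends on every feature of the other.

The next theorem shows that the ranking loss and the importance weights do not remove the difficulty.

*Theorem 4:* Fix $\epsilon\in(0,1/2)$. Let $F$ be the FSMRank objective (1)–(2), so that $F(0)=1$. The following tasks are NP-hard, even with binary features, one query, $N\le d^{1+\epsilon}$ and $\lambda_2=N^{-2}$:

1) approximating $\min F$ within $d^{1/2-\epsilon}$, when $\lambda_1=1$;
2) distinguishing $\min F\le d^{-1/2+\epsilon}$ from $\min F\ge0.99$, when $\lambda_1$ is part of the input.

The proof is in Appendix III.

Theorem 3 is uninformative when $\Gamma$ is bounded, as it is for mutual information with a fixed number of levels. We treat that case for a wider class of measures. Let $D(X,Y)\ge0$ be a symmetric function of the joint law of two finite-valued variables. Suppose that:

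- (D1) $D(X,Y)=0$ when $X$ and $Y$ are independent;
- (D2) $D(\phi(X),\psi(Y))\le D(X,Y)$ for all functions $\phi,\psi$;
- (D3) for some $\kappa,\beta>0$, any two fair bits with correlation $\rho>0$ have $D\ge\kappa\rho^\beta$.

Let $h_D(q)=D(U,U)$, where $U$ is uniform on $q$ values.

*Theorem 5:* Assume (D1)–(D3), and fix a sufficiently large power of two $q$. Let $A_{ij}=D(X_i,X_j)$ on $q$-level features. Unless NP ⊆ BPP, no polynomial-time algorithm approximates (3), or (4) with $r=0$, within a factor smaller than

$$\frac{\kappa\,q}{128\,h_D(q)\,(\log_2q)^{2\beta+2}}.$$

The proof is in Appendix IV. Under these assumptions, a factor independent of $q$ is possible only if the self-dependence $h_D(q)$ is at least $q/\mathrm{polylog}\,q$. It equals $q-1$ for $\chi^2$, but only $\ln q$ for mutual information.

Finally, we consider similarities that grow faster than quadratically.

*Theorem 6:* Fix a real $p\ge1$, and let $A_{ij}=|\rho_{ij}|^p$ on real features. If $p$ is an even integer, then (1) is convex. Otherwise, there is $\epsilon_p>0$ such that (1) is NP-hard to approximate within $d^{\epsilon_p}$, with $\Psi$ a convex quadratic restricted to a polytope.

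The proof is in Appendix V.

## IV. Comparison of Similarity Measures

Table I lists the consequences for common measures. Constant factors are omitted, and each lower bound carries the assumptions of the theorem cited.

TABLE I
APPROXIMATION FACTORS FOR COMMON SIMILARITY MEASURES

| Similarity | $f(t)$ | Algorithm 1 | Hardness |
|---|---|---|---|
| Absolute correlation | $t$ | $\sqrt d$ | $d^{1/2-\epsilon}$ (Theorem 3) |
| Its $p$th power, $1\le p<2$ | $t^p$ | $d^{1-p/2}$ | $d^{1-p/2-\epsilon}$ (Theorem 3) |
| Total variation | $t$ | $\sqrt{qd}$ | $\sqrt{qd}/d^{\epsilon}$ (Theorem 3) |
| Mutual information | $t\ln(1+t)$ | $q/\log q$ | $q/\log^7q$ (Theorem 5) |
| Squared Hellinger | $t^2/(1+t)$ | $q$ | $q/\log^6q$ (Theorem 5) |
| $\chi^2$ | $t^2$ | $1$ | Problem (1) is convex |

Mutual information is the average of $(1+\Delta)\ln(1+\Delta)-\Delta$ over the cells in (5). This function lies between $1/2$ and $1/\ln2$ times $|\Delta|\ln(1+|\Delta|)$. Likewise, $(\sqrt{1+\Delta}-1)^2$ lies between $1/4$ and $2$ times $\Delta^2/(1+|\Delta|)$. Hence both measures agree with (5) up to constants. Both also satisfy (D1)–(D3) with $\beta=2$.

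*Remark 1:* These are worst-case bounds on objective values, and they say nothing about test accuracy. In particular, they do not contradict the experiments in [1].

*Remark 2:* The hard instances select many features. When only $k$ features are wanted, Theorem 1 gives the smaller factor $4\sqrt k$ for absolute correlation, whatever the value of $d$.

## V. Conclusion

In this paper, we studied whether redundancy-penalized feature selection can be made convex or otherwise tractable. For admissible similarities on $q$-level features, with $q\le\sqrt d$ a power of two, the answer is given by the factor $\Gamma$ in (6). Squared dependence attains it up to a constant. No convex penalty improves on it by more than a constant, and no efficient algorithm improves on it by a factor $d^\epsilon$ unless P = NP. The exact exponent in Theorem 6 for $p>2$ remains open, as does the exact power of $\log q$ for mutual information.

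## Appendix I
## Proofs of Proposition 1 and Theorem 1

Let $P_i$ be the orthogonal projection of $\mathbb R^N$ onto the centered functions of $X_i$. For a real feature, project onto the line spanned by the centered feature instead. In both cases $K_{ij}=\mathrm{tr}(P_iP_j)$. Hence $K$ is positive semidefinite, has nonnegative entries, and satisfies $K_{ii}=q-1$.

*Proof of Proposition 1:* We have $0\le|\rho_{ij}|-\rho_{ij}^2\le1/4$. If $x_+$ and $x_-$ are the positive and negative parts of $x$, then

$$\sum_{i,j}x_ix_j|\rho_{ij}|\ge x^TKx-\tfrac12\|x_+\|_1\|x_-\|_1\ge-\tfrac18\|x\|_1^2\ge-\tfrac d8\|x\|_2^2.$$

For equality, take the standard basis and a normalized Hadamard basis of $\mathbb R^4$, and repeat each vector $d/8$ times. Turn each vector $v$ into the centered feature $(v,-v)$. All absolute correlations between the two bases equal $1/2$. The vector equal to $1$ on one basis and $-1$ on the other has eigenvalue $(d/8)(1-4/2)=-d/8$. ∎

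*Proof of Theorem 1:* Let $\theta=\sqrt{(q-1)/k}$. Since $f$ is nondecreasing and $g$ is nonincreasing,

$$g(q-1)t^2\le f(t)\le g(\theta)(\theta^2+t^2)\qquad(0\le t\le q-1).$$

All arguments of $f$ in (5) lie in this range. Therefore $B_{ij}\le A_{ij}\le g(\theta)(\theta^2+K_{ij})$. For $x\ge0$ with at most $k$ nonzero entries,

$$\theta^2\|x\|_1^2\le(q-1)\|x\|_2^2\le x^TKx.$$

This proves (7).

The function $x^TBx$ is convex, and it is nondecreasing in each coordinate on $x\ge0$. Thus $|w|^TB|w|$ is convex in $w$. Since $\Psi\ge0$, inequality (7) with $k=d$ extends to the full objectives. This gives part 1.

For part 2, we have $B=K$, and the Cauchy–Schwarz inequality gives $x^TAx\le\|x\|_1(x^TKx)^{1/2}$. The matrix $\sum_ix_iP_i$ has trace $\|x\|_1$, squared Frobenius norm $x^TKx$, and rank at most $\min(d,N)$. Hence $\|x\|_1^2\le\min(d,N)\,x^TKx$, and part 2 follows.

For part 3, note that $\sum_iB_{ii}x_i\le x^TBx$ on binary vectors. The convex quadratic program in step 1 therefore has value at most $2\,\mathrm{OPT}$, and $H$ is at most its objective.

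Because $B_{ij}\ge0$, the function $H$ is concave along any line that shifts weight from coordinate $i$ to coordinate $j$. So one endpoint of the feasible segment does not increase $H$. The sum of the coordinates is an integer, so there is never exactly one fractional coordinate. After at most $d$ shifts, $x$ is binary and

$$r^Tx+x^TBx=H(x)\le2\,\mathrm{OPT}.$$

Applying (7) finishes the proof. ∎

## Appendix II
## Proofs of Theorems 2 and 3

For a graph $G$, let $\alpha(G)$ be its independence number, and let $M_G$ be its adjacency matrix plus the identity. The Motzkin–Straus theorem [13] states that

$$x^TM_Gx\ge\|x\|_1^2/\alpha(G)\qquad(x\ge0). \tag{II.1}$$

A *biclique* is a pair $(L,R)$ of disjoint vertex sets with every vertex of $L$ adjacent to every vertex of $R$. It *splits* the pairs with one vertex on each side. A *cover of size $c$* is a family of bicliques with integer multiplicities summing to $c$, such that:

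- every edge is split by at least one biclique;
- the multiplicities of the bicliques that split a given edge are distinct powers of two.

*Lemma 1:* Fix a rational $\gamma\in(0,1/2)$. Given a $d$-vertex graph with a cover of size at most $d^\gamma$, it is NP-hard to distinguish $\alpha(G)\ge d^{1-\gamma}$ (the YES case) from $\alpha(G)\le d^\gamma$ (the NO case).

*Proof:* Without the cover, this is the theorem of [14], [15]. Let $G_0$ be such a graph on $\{1,\dots,n\}$, and put $t=\lceil2/\gamma\rceil$. Let $G$ have the $d=n^t$ tuples as vertices, with two tuples adjacent when they are adjacent in some coordinate. A set of tuples is independent exactly when all its coordinate projections are. Hence $\alpha(G)=\alpha(G_0)^t$.

For each coordinate $l\le t$ and vertex $u$ of $G_0$, take the biclique

$$L=\{i:i_l=u\},\qquad R=\{j:j_l>u,\ j_l\text{ adjacent to }u\}$$

with multiplicity $2^{l-1}$. An edge is split exactly once for each coordinate in which its ends are adjacent. We obtain a cover of size $(2^t-1)n$, which is at most $d^\gamma$ for large $n$. ∎

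We next construct the features. Let $q$ be a power of two, and let $\mathrm{Tr}:\mathbb F_q\to\mathbb F_2$ be the trace. Squaring is an $\mathbb F_2$-linear bijection of $\mathbb F_q$, and $\mathrm{Tr}(y^2)=\mathrm{Tr}(y)$. For $e\ne0$, define

$$U_e(u,v)=ue+ve^2,\qquad V_e(u,v)=ue+\sqrt{ve}.$$

*Lemma 2:* Let $(u,v)$ be uniform on $\mathbb F_q^2$. The variables $U_e$ are uniform and pairwise independent, and so are the variables $V_e$. For all nonzero $e,e'$,

$$\mathrm{Tr}(e'U_e+eV_{e'})=0. \tag{II.2}$$

*Proof:* The vectors $(e,e^2)$ are pairwise linearly independent, which proves the claim for $U_e$. The claim for $V_e$ follows in the same way from $V_e^2=u^2e^2+ve$. Finally, $e'U_e+eV_{e'}=y^2+y$ for $y=e\sqrt{ve'}$, and this has trace zero. ∎

*Lemma 3:* Let $G$ have $d$ vertices and a cover of size $c$. Let $q$ be a power of two with $2\le q\le\sqrt d$, and put $\theta=\sqrt{(q-1)/d}$. In time polynomial in $d$ and $c$, one can construct $q$-level features on $N$ documents, where $2cq^3d\le N<8cq^3d$, such that:

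1) on some document all features are zero;
2) distinct nonadjacent vertices have independent features;
3) adjacent vertices satisfy $q^{-2}\sum_{y,y'}|\Delta_{ij}(y,y')|\ge\theta/(3c)$.

Moreover, let $f$ be admissible and put $h=f(q-1)/(q-1)$. Then

$$A_{ii}\le2h,\qquad A\ge\tau M_G\ \text{ entrywise},\qquad\tau=\frac{h\,\Gamma(d,q)}{36c^2d}. \tag{II.3}$$

*Proof:* Let $Q$ be the least power of four with $Q\ge2d/q$. Then $q\le Q<8d/q$. Give the vertices distinct labels $(e_i,a_i)\in\mathbb F_q\times\mathbb F_Q$ with $\mathrm{Tr}(e_i)=1$. There are $qQ/2\ge d$ such labels.

Fix a surjective $\mathbb F_2$-linear map $\pi:\mathbb F_Q\to\mathbb F_q$. Let $b(z)\in\mathbb F_2$ be the inner product of the two halves of the binary coordinate vector of $z\in\mathbb F_Q$. This function is bent [16]: for every $\mathbb F_2$-linear form $\phi$,

$$\big|\mathbb E_z(-1)^{b(z)+\phi(z)}\big|=Q^{-1/2}.$$

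Indeed, averaging over one half of $z$ leaves a single value of the other half.

For a biclique $(L,R)$, create a block of documents indexed by $(u,v,u',v',z)\in\mathbb F_q^4\times\mathbb F_Q$, with

$$X_i=\pi(a_iz)+\begin{cases}U_{e_i}(u,v),&i\in L,\\ V_{e_i}(u,v)+b(z),&i\in R,\\ U_{e_i}(u',v'),&\text{otherwise.}\end{cases}$$

Repeat each block according to its multiplicity, so that $N=cq^4Q$. The zero index gives property 1. Within a block, each feature is uniform given $z$.

First, suppose that a block does not split the pair $i\ne j$. If exactly one of them lies outside $L\cup R$, their features are independent given $z$. Otherwise they fall under the same line of the definition, and there are two cases.

- If $e_i\ne e_j$, they are independent given $z$ by Lemma 2.
- If $e_i=e_j$, then $X_i+X_j=\pi((a_i+a_j)z)$ is uniform, and $X_i$ is uniform given $z$.

In each case, $(X_i,X_j)$ is uniform on $\mathbb F_q^2$ within the block. Averaging over the blocks proves property 2.

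Second, let $i,j$ be adjacent, and consider

$$\chi=(-1)^{\mathrm{Tr}(e_jX_i+e_iX_j)}.$$

Its mean is zero in every block that does not split the pair. In a block that does, (II.2) and $\mathrm{Tr}(e_i)=\mathrm{Tr}(e_j)=1$ reduce the exponent to $b(z)$ plus a linear form in $z$. The mean in that block is $\pm Q^{-1/2}$. A nonempty signed sum of distinct powers of two is a nonzero integer. Therefore

$$|\mathbb E\chi|\ge\frac1{c\sqrt Q}\ge\frac{\theta}{3c}.$$

Since $\chi$ has mean zero under the uniform law on $\mathbb F_q^2$, we also have $|\mathbb E\chi|\le q^{-2}\sum|\Delta_{ij}|$. This proves property 3.

It remains to prove (II.3). Put $t_0=\theta/(6c)$. For an edge, the cells with $|\Delta_{ij}|\ge t_0$ contribute at least $t_0$ to the average in property 3. On these cells, $f(|\Delta_{ij}|)\ge|\Delta_{ij}|f(t_0)/t_0$. Hence

$$A_{ij}\ge f(t_0)\ge\frac{f(\theta)}{36c^2}=\tau,$$

where we used $f(\theta)=\theta^2g(\theta)=h\Gamma(d,q)/d$. On the diagonal,

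$$A_{ii}=f(q-1)/q+(1-1/q)f(1).$$

Since $f(\theta)\le f(1)\le h$, this lies between $\tau$ and $2h$. ∎

*Proof of Theorem 2:* Apply Lemma 3, with $c=1$, to the complete bipartite graph with sides of sizes $\lfloor d/2\rfloor$ and $\lceil d/2\rceil$. Let $x$ and $y$ be the uniform probability vectors on the two sides. Both $x^TAx$ and $y^TAy$ are at most $6h/d$. By convexity, $\Omega((x+y)/2)\le6h/d$.

At this midpoint the quadratic form is at least $\tau/2=h\Gamma/(72d)$. Thus $C\ge\Gamma/432$. ∎

*Proof of Theorem 3:* Take $\gamma\le\epsilon/5$ in Lemma 1, and construct the features by Lemma 3. Put $k=\lceil d^{1-\gamma}\rceil$.

In the YES case, the uniform vector on an independent set of size $k$ has value at most $2h/k$. An algorithm with factor $\Gamma/d^\epsilon$ then returns a probability vector $x$ with

$$x^TM_Gx\le\frac{x^TAx}{\tau}\le\frac{\Gamma}{d^\epsilon}\cdot\frac{2h}{k}\cdot\frac{36c^2d}{h\Gamma}\le72\,d^{3\gamma-\epsilon}<d^{-\gamma}$$

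for large $d$. In the NO case, (II.1) shows that no such vector exists. Evaluating $x^TM_Gx$ therefore separates the two cases.

For (4), apply the same argument to the uniform vector on the returned set. ∎

## Appendix III
## Proof of Theorem 4

*Proof:* Apply Lemmas 1 and 3 with $q=2$ and $\gamma\le\epsilon/4$. Then $16d\le N<64d^{1+\gamma}$, so $N\le d^{1+\epsilon}$ for large $d$. Property 3 gives

$$(|\rho_{ij}|)\ge\tfrac13d^{-1/2-\gamma}M_G\quad\text{entrywise}.$$

Regard each $X_i$ as $\{0,1\}$-valued, and use $1-X_i$ as the $i$th ranking feature. Put all documents in one query. Label as relevant a single document $o$ on which all $X_i$ vanish, and label the others irrelevant. Every importance score is then $s_i=(N-1)^{-1/2}$, and the ranking loss is

$$\frac1{N-1}\sum_{\omega\ne o}\Big(1-\sum_iw_iX_i(\omega)\Big)_+^2.$$

In the YES case, put weight $2/k$ on each vertex of an independent set of size $k=\lceil d^{1-\gamma}\rceil$. By pairwise independence, $\sum_iw_iX_i$ has mean $1$ and variance $1/k$. So the loss is at most $2/k$. The $\ell_1$ term is $2N^{-2}\sqrt{N-1}\le1/k$, and the redundancy term is $2\lambda_1/k$. For $\lambda_1\ge1$, this gives

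$$\min F\le5\lambda_1d^{-1+\gamma}. \tag{III.1}$$

In the NO case, take any $w$ and put $y=\|w\|_1$. The loss is at least $(1-y)_+^2$. By (II.1), the redundancy term is at least $\Lambda y^2$, where $\Lambda=\lambda_1d^{-1/2-2\gamma}/6$. Hence

$$\min F\ge\min_{y\ge0}\big[(1-y)_+^2+\Lambda y^2\big]=\frac{\Lambda}{1+\Lambda}. \tag{III.2}$$

For $\lambda_1=1$, the ratio of the bounds (III.2) and (III.1) is at least $d^{1/2-3\gamma}/60$. This proves part 1.

For $\lambda_1=\lceil600\,d^{1/2+2\gamma}\rceil$, the bound (III.2) exceeds $0.99$, while the bound (III.1) is $O(d^{-1/2+3\gamma})$. This proves part 2. ∎

## Appendix IV
## Proof of Theorem 5

We use the following case of Chan's theorem.

*Lemma 4 ([19]):* For each $\ell\ge3$, there is a subgroup $\mathcal C\subseteq\mathbb F_2^\ell$ with $|\mathcal C|\le2\ell$ such that the following holds for every $\eta>0$. Consider systems of constraints, each requiring $\ell$ distinct Boolean variables to lie in a coset of $\mathcal C$. It is NP-hard to distinguish systems in which a fraction $1-\eta$ can be satisfied from systems in which at most a fraction $|\mathcal C|2^{-\ell}+\eta$ can be satisfied.

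*Proof of Theorem 5:* Let $q=2^\ell$ and $\eta=1/q$. Replace each constraint by its $|\mathcal C|$ satisfying conjunctions, which we call *terms*. Let $m$ be the total number of terms. In the YES case, some assignment satisfies at least $m/(4\ell)$ terms. In the NO case, every assignment satisfies at most $2m/q$.

First, we reduce the number of occurrences of each variable, following [18]. Give each variable as many copies as it has occurrences, for a total of $\ell m$ copies. Draw $n=mq/4$ terms independently and uniformly. In each drawn term, replace every variable by an independent uniform copy. A given copy occurs in a given draw with probability $1/m$.

Delete every drawn term containing a copy that occurs in at least $q$ draws. By the Chernoff bound, a draw is deleted with probability at most $\ell\exp(-q/12)$. For large $q$, Markov's inequality shows that at most $n/(16\ell)$ draws are deleted, with probability at least $0.9$.

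Let $G$ be the conflict graph [17] of the remaining terms. Two terms are adjacent if they contain the same copy with opposite signs. Then $\alpha(G)$ is the largest number of remaining terms that one assignment satisfies.

- In the YES case, give every copy the value of its variable. For large $q$, at least $n/(8\ell)$ draws are satisfied with probability at least $0.9$. So with probability at least $0.8$,
$$\alpha(G)\ge k:=\lceil mq/(64\ell)\rceil.$$
- In the NO case, fix an assignment to the copies. Choosing a random copy of each variable gives a random assignment to the original variables. Hence each draw is satisfied with probability at most $2/q$. The number of satisfied draws has mean at most $m/2$, so it reaches $2\ell m$ with probability at most $2^{-2\ell m}$. A union bound over the $2^{\ell m}$ assignments gives $\alpha(G)\le2\ell m$ with probability at least $1-2^{-\ell m}$.

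Second, we construct one feature for each remaining term. For each copy $y$, give the terms $i$ that contain it distinct nonzero labels $e_{i,y}\in\mathbb F_q$. This is possible because there are at most $q-1$ of them.

A random document consists of two independent families:

- uniform, pairwise independent pairs $(u_y,v_y)\in\mathbb F_q^2$, one for each copy;
- uniform, pairwise independent selectors $\sigma_i$, where $\sigma_i$ picks one of the $\ell$ copies in term $i$.

This distribution has an explicit uniform sample space of polynomial size. Indeed, one obtains $J$ pairwise independent uniform elements of $\mathbb Z_s$ as $z_0+\sum_tj_tz_t$, for $0\le j<J$. Here the $j_t$ are the binary digits of $j$, and the $z_t$ are independent and uniform. The space has size $s^{1+\lceil\log_2J\rceil}$, and both $s=q^2$ and $s=\ell$ are constants.

When $\sigma_i=y$, let $X_i=U_{e_{i,y}}(u_y,v_y)$ if $y$ occurs positively in term $i$. Let $X_i=V_{e_{i,y}}(u_y,v_y)$ if it occurs negatively.

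Condition on the selectors. By Lemma 2, each feature is uniform. Two features are independent unless they select the same copy with opposite signs. Thus distinct nonadjacent terms have independent features, and $A_{ij}=0$ by (D1).

Now suppose that $i$ and $j$ conflict at $y$, and consider

$$\chi=(-1)^{\mathrm{Tr}(e_{j,y}X_i+e_{i,y}X_j)}.$$

Given the selectors, the exponent is an $\mathbb F_2$-linear function of at most two independent uniform pairs. The conditional mean of $\chi$ is therefore $0$ or $1$. By (II.2), it is $1$ when $\sigma_i=\sigma_j=y$, which has probability $\ell^{-2}$.

So the fair bits $\mathrm{Tr}(e_{j,y}X_i)$ and $\mathrm{Tr}(e_{i,y}X_j)$ have correlation at least $\ell^{-2}$. By (D2) and (D3),

$$A_{ij}\ge\tau:=\kappa\ell^{-2\beta},\qquad A_{ii}=h_D(q)\ge\kappa\ge\tau.$$

Hence $A\ge\tau M_G$ entrywise.

Finally, answer NO if fewer than $k$ terms remain, and otherwise run the approximation algorithm. If $\alpha(G)\ge k$, the optimum of (3) is at most $h_D(q)/k$. An algorithm whose factor is smaller than

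$$\frac{\tau k}{2\ell m\,h_D(q)}\ \ge\ \frac{\kappa q}{128\,h_D(q)\,\ell^{2\beta+2}}$$

then returns $x$ with $x^TM_Gx<1/(2\ell m)$. By (II.1), this is impossible if $\alpha(G)\le2\ell m$. We can therefore decide an NP-hard problem with error probability at most $0.2$.

For (4), use the uniform vector on the returned set of size $k$. ∎

## Appendix V
## Proof of Theorem 6

*Proof:* For even $p$, the Schur product theorem makes $A$ positive semidefinite. Convexity follows as in Appendix I.

Suppose that $p$ is not an even integer. For finite multisets $\mu,\nu$ of unit vectors, let $E(\mu,\nu)$ be the average of $|\langle u,v\rangle|^p$ over $u\in\mu$ and $v\in\nu$.

By Schoenberg's theorem [20], a continuous function of the inner product is positive definite on spheres of every dimension only if it is a power series with nonnegative coefficients. The function $|t|^p$ is not such a series. Hence there are unit vectors $v_i$ and coefficients $x_i$ with

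$$\sum_{i,j}x_ix_j|\langle v_i,v_j\rangle|^p<0.$$

By density and scaling, we may take the vectors rational and the coefficients integral. The positive and negative coefficients define nonempty multisets $\mu_0$ and $\nu_0$. The inequality of arithmetic and geometric means then gives

$$E(\mu_0,\nu_0)^2>E(\mu_0,\mu_0)\,E(\nu_0,\nu_0).$$

Choose rationals $\xi_0<\xi_1$ between the two sides of this inequality.

Take a graph from Lemma 1 with $\gamma=1/4$. Write $n$ for its number of vertices, and list the $c$ bicliques of its cover with repetitions. Choose $t=O(\log n)$ such that $(\xi_1/\xi_0)^t\ge nc^{\lceil p\rceil}$. Put

$$\mu=(\mu_0\otimes\nu_0)^{\otimes t},\qquad\nu=(\nu_0\otimes\mu_0)^{\otimes t},\qquad\tau=\xi_1^t/c^{\lceil p\rceil}.$$

The two multisets have equal size. Their size and dimension are polynomial in $n$. Since $E$ is multiplicative under tensor products,

$$E(\mu,\mu)=E(\nu,\nu)\le\tau/n,\qquad E(\mu,\nu)\ge c^p\tau.$$

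Give each vertex $i$ a cluster of features $(i,a,\sigma)$. Here $a$ indexes the elements $\mu(a)$ and $\nu(a)$. The sign vector $\sigma$ ranges over the rows of a Hadamard matrix whose order is a power of two in $[c,2c)$.

The feature is the concatenation of the vectors $\sigma_lv_l$ for $l\le c$. We take $v_l=(\mu(a),0)$ if $i\in L_l$, $v_l=(\nu(a),0)$ if $i\in R_l$, and $v_l=(0,\mu(a))$ otherwise. Append the negative of the whole vector in order to center it. Two features then have correlation

$$\rho=\frac1c\sum_{l=1}^c\sigma_l\sigma'_l\langle v_l,v'_l\rangle.$$

If two vertices are equal or nonadjacent, Jensen's inequality bounds the average of $|\rho|^p$ over their clusters by $\tau/n$. If biclique $l$ splits them, orthogonality of the Hadamard columns gives

$$\mathbb E_{\sigma,\sigma'}[\sigma_l\sigma_l'\rho]=\langle v_l,v_l'\rangle/c.$$

By Jensen's inequality again, the average of $|\rho|^p$ is then at least $E(\mu,\nu)/c^p\ge\tau$.

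Restrict $w$ to the probability vectors that are constant on each cluster, and let $y_i$ be the total weight of cluster $i$. Set $\Psi(w)=\tau\|y\|_2^2$ on this polytope, and take $\lambda_1=2$.

The objective is at least $\tau y^TM_Gy$. In the NO case, this is at least $\tau n^{-1/4}$ by (II.1). In the YES case, the uniform vector $y$ on a largest independent set has objective at most

$$\tau n^{-3/4}+\tau/n\le2\tau n^{-3/4}.$$

The gap is $n^{1/2}/2$. The number of features $d$ is polynomial in $n$, so the gap exceeds $d^{\epsilon_p}$ for some $\epsilon_p>0$ and all large $n$. ∎

## References

[1] H.-J. Lai, Y. Pan, Y. Tang, and R. Yu, "FSMRank: Feature selection algorithm for learning to rank," *IEEE Trans. Neural Netw. Learn. Syst.*, vol. 24, no. 6, 2013.

[2] M. Hall, "Correlation-based feature selection for machine learning," Ph.D. dissertation, Univ. Waikato, 1999.

[3] H. Peng, F. Long, and C. Ding, "Feature selection based on mutual information: Criteria of max-dependency, max-relevance, and min-redundancy," *IEEE Trans. Pattern Anal. Mach. Intell.*, vol. 27, no. 8, 2005.

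[4] X. Geng, T.-Y. Liu, T. Qin, and H. Li, "Feature selection for ranking," in *Proc. ACM SIGIR*, 2007.

[5] I. Rodriguez-Lujan, R. Huerta, C. Elkan, and C. Santa Cruz, "Quadratic programming feature selection," *J. Mach. Learn. Res.*, vol. 11, 2010.

[6] M. Takada, T. Suzuki, and H. Fujisawa, "Independently interpretable Lasso: A new regularizer for sparse regression with uncorrelated variables," in *Proc. AISTATS*, 2018.

[7] S. K. Jakobsen, "Mutual information matrices are not always positive semidefinite," *IEEE Trans. Inf. Theory*, vol. 60, no. 5, 2014.

[8] X. V. Nguyen, J. Chan, S. Romano, and J. Bailey, "Effective global approaches for mutual information based feature selection," in *Proc. ACM SIGKDD*, 2014.

[9] T. Naghibi, S. Hoffmann, and B. Pfister, "A semidefinite programming based search strategy for feature selection with mutual information measure," *IEEE Trans. Pattern Anal. Mach. Intell.*, vol. 37, no. 8, 2015.

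[10] P. Naylor, B. Poignard, H. Climente-González, and M. Yamada, "Sparse minimum redundancy maximum relevance for feature selection," arXiv:2508.18901, 2025.

[11] S.-B. Chen, C. Ding, B. Luo, and Y. Xie, "Uncorrelated Lasso," in *Proc. AAAI*, 2013.

[12] M. Yamada, W. Jitkrittum, L. Sigal, E. P. Xing, and M. Sugiyama, "High-dimensional feature selection by feature-wise kernelized Lasso," *Neural Comput.*, vol. 26, no. 1, 2014.

[13] T. S. Motzkin and E. G. Straus, "Maxima for graphs and a new proof of a theorem of Turán," *Canad. J. Math.*, vol. 17, 1965.

[14] J. Håstad, "Clique is hard to approximate within $n^{1-\epsilon}$," *Acta Math.*, vol. 182, 1999.

[15] D. Zuckerman, "Linear degree extractors and the inapproximability of max clique and chromatic number," *Theory Comput.*, vol. 3, 2007.

[16] O. S. Rothaus, "On 'bent' functions," *J. Combin. Theory Ser. A*, vol. 20, no. 3, 1976.

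[17] U. Feige, S. Goldwasser, L. Lovász, S. Safra, and M. Szegedy, "Interactive proofs and the hardness of approximating cliques," *J. ACM*, vol. 43, no. 2, 1996.

[18] L. Trevisan, "Non-approximability results for optimization problems on bounded degree instances," in *Proc. ACM STOC*, 2001.

[19] S. O. Chan, "Approximation resistance from pairwise-independent subgroups," *J. ACM*, vol. 63, no. 3, 2016.

[20] I. J. Schoenberg, "Positive definite functions on spheres," *Duke Math. J.*, vol. 9, no. 1, 1942.

[21] A. A. Ageev and M. I. Sviridenko, "Pipage rounding: A new method of constructing algorithms with proven performance guarantee," *J. Combin. Optim.*, vol. 8, no. 3, 2004.
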